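# Deal Splitting with Price Tables and Many Goods: A Tight Trade-off between Ratio and Running-Time Exponent under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *deal splitting with price tables (DST)*, a buyer covers an order for $R$ goods from $m$ sellers, each quoting unit prices in at most $N$ quantity ranges. Shachnai, Shmueli and Sayegh gave an approximation scheme for fixed $R$ and tables with two properties, *volume discount* and *dominance*. We determine what these properties are worth when $R$ is part of the input.

Exhaustive search solves the problem with about $N^m$ trials. For tables with both properties and any $\alpha\ge1$, we find an $\alpha$-approximate deal in time $m^{O(m)}N^{O(m/\alpha)}$, times a fixed polynomial in the input length $|I|$. Our main result is a matching lower bound. Under the Exponential Time Hypothesis (ETH), ratio $\alpha$ requires time $|I|^{\Omega(m/\alpha)}$ whenever $m/\alpha$ exceeds an absolute constant. The proof also shows that, under ETH, approximating set cover with $B$ sets within a constant factor $\alpha$ requires time $2^{\Omega(B/\alpha)}$, which matches the known algorithms up to an absolute constant in the exponent.

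## 1 Introduction

A procurement auction may involve a few suppliers and a very long list of goods. We study the cost of finding a good deal in this situation, in the price-table model of Shachnai, Shmueli and Sayegh [SSS-04].

A buyer needs $n_j\ge 1$ units of good $j$, for $1\le j\le R$. Each of $m$ sellers publishes a table of at most $N$ *ranges*, where $N\ge2$. A range $\rho$ consists of three vectors $r_\rho,u_\rho,c_\rho$ of $R$ non-negative integers. They give the minimum amounts, the maximum amounts and the unit prices. An integer vector $x$ with $r_\rho\le x\le u_\rho$ is a *sale* in $\rho$, written $x\in\rho$, and its cost is $c_\rho\cdot x$. A *deal* contains at most one sale of each seller, and it is *feasible* if these sales add up to at least $(n_1,\dots,n_R)$. The DST problem asks for a cheapest feasible deal. Limits on a seller's stock can be absorbed in the vectors $u_\rho$.

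Write $\vee$ and $\wedge$ for the coordinate-wise maximum and minimum. The following properties of a table are taken from [SSS-04].

**(P1)** *Volume discount.* If $x\in\sigma$, $y\in\rho$ and $x\le y$, then $c_\rho\le c_\sigma$.

**(P2)** *Dominance.* If $x$ and $y$ are sales, then so is $x\vee y$.

Under (P1) and (P2), DST has a polynomial time approximation scheme for every fixed $R$ [SSS-04, Theorem 3.6]. For unrestricted $R$, that paper observes that DST contains set cover. This observation uses one seller for each set, so it leaves open how well one can do with few sellers. We answer this question for every approximation ratio, up to a constant factor in the exponent of the running time.

### 1.1 Our Results

Throughout, $R$ is part of the input and algorithms are deterministic. ETH [IP-01] states that, for some $\varepsilon_0>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon_0\nu})$.

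**An algorithm:** In Section 2 we give, for tables satisfying (P1) and (P2), an $\alpha$-approximation with running time $m^{O(m)}N^{160m/\alpha}|I|^{O(1)}$ (Theorem 2.6).

**A matching lower bound:** In Section 3 we prove that, under ETH, there is a constant $c>0$ with the following property. For all fixed $\alpha\ge1$ and $m\ge\alpha/c$, no $\alpha$-approximation for such tables runs in time $O(|I|^{cm/\alpha})$ (Theorem 3.5). This holds even if all amounts and prices are 0 or 1.

In this range the optimal exponent is therefore $\Theta(m/\alpha)$. In particular, time $f(m)|I|^{O(1)}$ suffices for a ratio that is any fixed fraction of $m$, but under ETH it does not suffice for any ratio $o(m)$. We do not determine the constant in $\Theta(m/\alpha)$.

**Covering integer programs:** Under ETH, an $\alpha$-approximation for unweighted set cover with $B$ sets cannot run in time $2^{cB/\alpha}|I|^{O(1)}$, for any constant $\alpha$ (Theorem 3.4). The same bound follows for covering integer programs with $B$ variables. The hard instances have at most $2^{\delta B}$ constraints, for an arbitrarily small constant $\delta>0$.

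**Both properties are needed:** If either (P1) or (P2) is dropped, then under the Strong ETH no finite ratio can be achieved in time $O(|I|^{m-\varepsilon})$. This follows from a standard reduction (Proposition 3.7).

**Techniques:** The algorithm rests on a counting argument. By (P2), the maximum of $t$ random sales falls in one of only $N$ ranges. Hence some range lies above an $N^{-1/t}$ fraction of the sales, and by (P1) its minimum order costs at most $t$ times the cost of the dearest of them. This suggests a greedy cover of all cheap sales by about $N^{1/t}$ ranges. The difficulty is that a range contains exponentially many sales. A second sampling argument covers each range almost entirely, and what remains can be represented by polynomially many sales.

The lower bound has to create a gap $\alpha$ while enlarging the number of variables by only $O(\alpha)$. We encode a truth assignment by a polynomial, and ask for two families of its restrictions, called rows and columns. A cheap solution supplies a short list of candidates for most rows and columns. A constant number of rows then selects at most one candidate in most columns. Only a constant number of assignments can be decoded in this way, so a single constraint can examine a falsified clause for each of them. No PCP theorem is used.

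### 1.2 Related Work

**Deal splitting:** The approximation schemes of [SSS-04], and of its journal version [KS+11], assume a fixed number of goods. The case of one good was studied in [KPS-03]. We are not aware of an earlier trade-off in terms of the number of sellers.

**Knapsack in fixed dimension:** Doron-Arad, Kulik and Manurangsi [DKM-24] proved nearly tight lower bounds for approximation schemes for multidimensional knapsack, assuming Gap-ETH. For the covering version, Lokshtanov et al. [LS+24] excluded fixed-parameter approximation below factor 2, assuming ETH. These results concern few constraints, whereas our number of constraints is unrestricted.

**Set cover:** For integer $\alpha$, set cover with $B$ sets has an $\alpha$-approximation in time $2^{B/\alpha}|I|^{O(1)}$ (see [CKW-09]). In the unweighted case it suffices to bundle the sets into groups of $\alpha$. Esmer et al. [EK+22] determined the optimal base of the exponent when feasibility is accessible only through an oracle. To our knowledge, a bound of $2^{\Omega(B/\alpha)}$ for explicit instances was not known under ETH.

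Set cover parameterized by the solution size $k$ has no fixed-parameter approximation within any function of $k$, unless FPT = W[1] [KLM-19]; see [GR-26] for recent bounds. Those instances do not satisfy (P2). Theorem 2.6 shows that (P1) and (P2) together eliminate such total inapproximability.

**Gap creation and codes:** The near-optimal ETH bound for parameterized constraint satisfaction [BKM-25] loses a polylogarithmic factor in the exponent, so it does not directly give our results. A tight ETH bound for some constant gap was recently obtained for maximum likelihood decoding [GLZ-26].

Our reduction draws on several known ideas. Soundness against short lists is the theme of [GRS-24] and [LC+25]. Checking an array of codewords against its transpose appears in [KN-21] and [LC+25]. Selecting list members by a few random rows, and repairing the failures with a locally decodable code, comes from the list decoding of tensor codes [GGR-11, HRW-17]. Lemma 3.1 is a standard construction of a list-decodable superimposed code (see [DR-83]). What we add is a combination of these ideas whose only loss is the unavoidable factor $O(\alpha)$.

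## 2 An Approximation Algorithm

In this section all tables satisfy (P1) and (P2). Logarithms are to base 2.

### 2.1 Exact Solution and Offers

Suppose that for each seller we either fix a box and a price vector, or decide to buy nothing. The goods are then independent. For each good we take the minimum amounts, and buy the missing units in order of increasing price. Trying all choices of ranges solves DST in time $(N+1)^m|I|^{O(1)}$.

We will replace each table by a much shorter list of boxes. For two ranges $\rho,\tau$ of one seller, the *offer* $\rho\vee\tau$ is the box $[r_\rho\vee r_\tau,\ u_\rho\vee u_\tau]$ with *listed prices* $c_\rho\wedge c_\tau$.

**Lemma 2.1** *Every integer vector $y$ in the box of $\rho\vee\tau$ is a sale, and its cost is at most $(c_\rho\wedge c_\tau)\cdot y$.*

**Proof:** We have $y\wedge u_\rho\in\rho$ and $y\wedge u_\tau\in\tau$, and the maximum of these two sales is $y$. Apply (P2) and then (P1). ∎

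### 2.2 Overview of the Algorithm

For $\alpha<40$ we solve the instance exactly. Otherwise, set
$$\lambda=\lceil\log(2N)\rceil,\qquad t=\min(\lfloor\alpha/40\rfloor,\lambda).$$
We first describe how to shorten one table for a given budget $C>0$.

**Shadows:** Call a range $\sigma$ *affordable* if $c_\sigma\cdot r_\sigma\le C$. The *level* of $v$ units of good $j$ in $\sigma$ is
$$\mathrm{lev}_\sigma(j,v)=\lceil\lambda c_{\sigma j}v/C\rceil .$$
For a pair of ranges $\sigma,\rho$, define
$$J=\{j:\ u_{\rho j}<u_{\sigma j}\ \text{ and }\ c_{\sigma j}(u_{\rho j}+1)\le C\},\qquad \theta_j=\mathrm{lev}_\sigma(j,u_{\rho j}+1).$$
A sale in $\sigma$ of cost at most $C$ can exceed $u_\rho$ only in the goods of $J$. We say that $\rho$ *shadows* $\sigma$ if

(a) $c_\rho\cdot r_\rho\le(t+1)C$;

(b) $c_\rho\le c_\sigma$ and $r_\sigma\le u_\rho$;

(c) $\sum_{j\in J}2^{-\theta_j}\le2\lambda$.

Since $0\le\theta_j\le\lambda$ for $j\in J$, these conditions can be tested in polynomial time.

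**Probes:** Suppose that $\rho$ shadows an affordable range $\sigma$. A *pattern* is a set $S\subseteq J$ together with integers $k_j\ge\theta_j$, $j\in S$, whose sum is at most $6\lambda$. Each pattern defines a vector $z$, called a *probe* of $(\sigma,\rho)$:

- for $j\notin S$, let $z_j=r_{\sigma j}$;
- for $j\in S$, let $z_j$ be the largest $v\le u_{\sigma j}$ with $\mathrm{lev}_\sigma(j,v)\le k_j$.

A range $\tau$ *absorbs* a sale $z$ if $z\le u_\tau$ and $c_\tau\cdot r_\tau\le7tC$.

**The shortlist for budget $C$:**

(i) Build a set $\mathcal A$ of ranges greedily, each time adding a range that shadows the most affordable ranges not yet shadowed. Assign to each affordable $\sigma$ a range $\rho(\sigma)\in\mathcal A$ that shadows it.

(ii) List the probes of all pairs $(\sigma,\rho(\sigma))$.

(iii) Build in the same greedy way a set $\mathcal B$ of ranges that together absorb all these probes.

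(iv) Return the offers $\rho\vee\tau$ with $\rho\in\mathcal A$ and $\tau\in\mathcal B$.

**Finding the deal:** Let $U\ge1$ be an upper bound, of polynomial bit length, on the cost of any deal. Try every power of two $\Gamma$ in $[1/(80t),2U]$, and all positive integers $b_1,\dots,b_m$ with sum at most $2m$. Compute the shortlist of seller $i$ for the budget $C_i=b_i\Gamma/m$. For every choice of at most one offer from each shortlist, minimize the listed cost as in Section 2.1. Output the best feasible deal found.

### 2.3 Analysis

We begin with the simpler of the two greedy steps.

**Lemma 2.2** *Let $Z$ be a non-empty set of sales of one seller, each of cost at most $7C$. Some range absorbs at least $N^{-1/t}|Z|$ of them.*

**Proof:** Draw $z^1,\dots,z^t$ independently and uniformly from $Z$, and let $Y$ be their maximum. By (P2), there is a range $\tau$ with $\Pr[Y\in\tau]\ge1/N$. For any outcome with $Y\in\tau$, property (P1) gives
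$$c_\tau\cdot r_\tau\le c_\tau\cdot Y\le\sum_k c_\tau\cdot z^k\le7tC.$$
Also, $Y\in\tau$ implies $z^k\le u_\tau$ for all $k$. Thus $\Pr[z^1\le u_\tau]^t\ge1/N$. ∎

In the next proof the sampled sales may be very expensive. Their distribution is chosen so that the range containing their maximum is still likely to have a cheap minimum order.

**Lemma 2.3** *Let $\Sigma$ be a non-empty set of affordable ranges of one seller, and let $q=(2N)^{-1/t}$. Some range shadows at least $q|\Sigma|/2$ of them.*

**Proof:** Draw $\sigma\in\Sigma$ uniformly. Then draw a sale $X\in\sigma$ with independent coordinates such that
$$\Pr[X_j\ge v]=\frac1t\,2^{-\mathrm{lev}_\sigma(j,v)}\qquad\text{for } r_{\sigma j}<v\le u_{\sigma j}.$$
The right side is at most 1 and is non-increasing in $v$, so this defines a distribution. Take $t$ independent copies $(\sigma_k,X^k)$, and let $Y=X^1\vee\dots\vee X^t$. By (P2), $Y$ is a sale.

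Fix a range $\rho$ that violates (a), and condition on $\sigma_1,\dots,\sigma_t$. By (P1), the event $Y\in\rho$ is impossible unless $c_\rho\le c_{\sigma_k}$ for all $k$, so assume these inequalities. Let $J_0$ be the set of goods with $r_{\rho j}>r_{\sigma_kj}$ for all $k$. The other goods contribute at most $\sum_kc_{\sigma_k}\cdot r_{\sigma_k}\le tC$ to $c_\rho\cdot r_\rho$. Hence the goods in $J_0$ contribute more than $C$, and
$$\Pr[Y\in\rho]\ \le\ \prod_{j\in J_0}\sum_{k=1}^t\Pr[X^k_j\ge r_{\rho j}]\ \le\ \prod_{j\in J_0}2^{-\lambda c_{\rho j}r_{\rho j}/C}\ <\ 2^{-\lambda}\ \le\ \frac1{2N}.$$

Now remove the conditioning. With probability at least $1/2$, the sale $Y$ lies in a range satisfying (a). Fix such a range $\rho$ with $\Pr[Y\in\rho]\ge1/(2N)$. If $Y\in\rho$, then $c_\rho\le c_{\sigma_k}$ and $X^k\le u_\rho$ for every $k$. By independence,
$$\Pr[\,c_\rho\le c_\sigma\ \text{ and }\ X\le u_\rho\,]\ge q.\tag{1}$$

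If $\sigma$ violates (b), the event in (1) has conditional probability 0. If $\sigma$ satisfies (b) and violates (c), its conditional probability is at most
$$\prod_{j\in J}\left(1-2^{-\theta_j}/t\right)\le e^{-2\lambda/t}\le2^{-\lambda/t}\cdot2^{-\lambda/t}\le q/2,$$
where we used $t\le\lambda$. By (1), at least a $q/2$ fraction of the ranges in $\Sigma$ satisfy both (b) and (c). ∎

**Lemma 2.4** *Let $\rho$ shadow an affordable range $\sigma$. The pair $(\sigma,\rho)$ has at most $2^{12\lambda}$ probes, and they can be listed in polynomial time. Each probe is a sale of cost at most $7C$. For every $x\in\sigma$ of cost at most $C$, some probe $z$ satisfies $x\le u_\rho\vee z$.*

**Proof:** Every pattern satisfies $2^{6\lambda-\sum_j k_j}\ge1$. By (c), the number of patterns is therefore at most
$$2^{6\lambda}\prod_{j\in J}\Big(1+\sum_{k\ge\theta_j}2^{-k}\Big)\le2^{6\lambda}\exp\Big(2\sum_{j\in J}2^{-\theta_j}\Big)\le2^{6\lambda}e^{4\lambda}\le2^{12\lambda}.$$
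This is polynomial in $N$. Deleting a good from a pattern leaves a pattern, so backtracking lists them all in polynomial time.

For $j\in S$, the inequality $k_j\ge\theta_j$ gives $z_j\ge u_{\rho j}+1>r_{\sigma j}$. Hence $z\in\sigma$, and its cost is at most $c_\sigma\cdot r_\sigma+(C/\lambda)\sum_jk_j\le7C$.

Given $x$, take $S=\{j:x_j>u_{\rho j}\}\subseteq J$ and $k_j=\mathrm{lev}_\sigma(j,x_j)\ge\theta_j$. By (c), at most $4\lambda$ goods of $S$ have $\theta_j\le1$. Each of the others contributes more than $C/\lambda$ to the cost of $x$, so there are at most $\lambda$ of them. Thus $\sum_{j\in S}k_j\le\lambda+|S|\le6\lambda$, and we have a pattern. Its probe satisfies $z_j\ge x_j$ for all $j\in S$. ∎

**Lemma 2.5** *The shortlist is computed in polynomial time and has $O(N^{2/t}\log^2N)$ offers. For every sale $x$ of cost at most $C$, one of these offers contains a vector $y\ge x$ of listed cost at most $10tC$.*

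**Proof:** There are at most $N$ affordable ranges and $N^{O(1)}$ probes. By Lemmas 2.3 and 2.2, each greedy process ends after $O(N^{1/t}\log N)$ rounds.

Let $x\in\sigma$ have cost at most $C$. Then $\sigma$ is affordable. Let $\rho=\rho(\sigma)$, let $z$ be the probe given by Lemma 2.4, and let $\tau\in\mathcal B$ absorb $z$. Then $x\le u_\rho\vee u_\tau$, so $y=x\vee r_\rho\vee r_\tau$ lies in the offer $\rho\vee\tau$. Since $c_\rho\le c_\sigma$, its listed cost is at most
$$c_\rho\cdot x+c_\rho\cdot r_\rho+c_\tau\cdot r_\tau\le C+(t+1)C+7tC\le10tC.\qquad∎$$

**Theorem 2.6** *For every $\alpha\ge1$, DST with tables satisfying (P1) and (P2) has an $\alpha$-approximation algorithm with running time $m^{O(m)}N^{160m/\alpha}|I|^{O(1)}$. The hidden constants are absolute.*

**Proof:** For $\alpha<40$ the exact algorithm meets the bound. Let $\alpha\ge40$, and consider an optimal deal of cost $C^*$ in which seller $i$ is paid $C_i^*$.

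Take any tried value $\Gamma\ge C^*$. The integers $b_i=\lfloor mC_i^*/\Gamma\rfloor+1$ have sum at most $2m$, and they give $C_i\ge C_i^*$. By Lemmas 2.5 and 2.1, the algorithm finds a feasible deal of cost at most $10t\sum_iC_i\le20t\Gamma$. If $C^*>0$, some such $\Gamma$ is at most $2C^*$, and the cost is at most $40tC^*\le\alpha C^*$. If $C^*=0$, some such $\Gamma$ is below $1/(20t)$, and the cost is 0 by integrality.

There are polynomially many values of $\Gamma$ and at most $4^m$ vectors $(b_i)$. Since $N^{1/t}\le2N^{80/\alpha}$, each of them leads to at most $2^{O(m)}(\ln N)^{2m}N^{160m/\alpha}$ choices of offers. Finally, $(\ln N)^{2m}\le(2m)!\,N$. ∎

## 3 The Lower Bound

We first reduce 3-SAT to the following covering integer program. Given a set $\Omega$ of $B$ *elements* and a family of non-empty subsets of $\Omega$, called *constraints*, find a smallest $W\subseteq\Omega$ that meets every constraint. This is unweighted set cover with $B$ sets, written as a hitting set problem. We then divide the elements among the sellers.

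### 3.1 The Reduction

**Parameters:** Fix $\alpha\ge1$. Let $\beta=\lceil32\alpha\rceil$ and $L=2\beta$, and let $g$ be an integer with $L^2(4/7)^g\le1/8$. Let $h\ge4$ be a power of two, to be chosen later, and put
$$w=h^2,\qquad a=g+2L^gh.$$
All these numbers are constants. Since $g$ and $L$ do not depend on $h$, the ratio $a/w$ tends to 0 as $h$ grows.

Let $\mathbb F$ be the field with $w$ elements and $\mathbb K$ its subfield with $h$ elements. Fix $H\subset\mathbb K$ with $|H|=h/4$.

Given a 3-CNF formula $\varphi$ on $\nu$ variables, let $s$ be the least positive integer for which $\ell=(w/2)\,s\log w$ satisfies $w\ell/16\ge\nu$. Thus $w\ell=16\nu+O(1)$.

**Rows and columns:** We use polynomials $P(X_1,X_2,Z)$ with coefficients in $\mathbb F^s$, of degree less than $h/4$ in each of $X_1,X_2$, and less than $w/2$ in $Z$. There are $2w$ *slices*.

- For each point $p\in\mathbb K^2$ there is a *column*. Its possible values are the polynomials in $Z$ of degree less than $w/2$, with coefficients in $\mathbb F^s$. Its intended value is $P(p,\cdot)$.
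- For each $e\in\mathbb F$ there is a *row*. Its possible values are the polynomials in $X_1,X_2$ of degree less than $h/4$ in each, with coefficients in $\mathbb F^s$. Its intended value is $P(\cdot,\cdot,e)$.

A column value is a string of $\ell$ bits, and a row has fewer than $2^\ell$ values.

The $w/16$ columns indexed by $H^2$ hold at least $\nu$ bits in total. Assign each variable of $\varphi$ to its own bit, and call the corresponding point of $H^2$ its *home*. A truth assignment, padded with zeros, gives values to these columns. Interpolation extends them to a unique polynomial $P$. We call the slices of $P$ the *encoding* of the assignment.

**Consistent views:** Let $D$ be a set of $h/2$ points on a line of $\mathbb K^2$ through a point $p$. Given values for the columns in $D$, we *decode $p$ from $D$* by interpolating a polynomial of degree less than $h/2$ along the line and evaluating it at $p$. On an encoding this returns $P(p,\cdot)$, because $P$ has total degree less than $h/2$ in $X_1,X_2$.

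A *view* of a set $Q$ of slices assigns a value to each slice in $Q$. It *refutes* a clause if, for each literal of the clause, the home of its variable can be decoded from some $h/2$ columns of $Q$ so that the literal is false. A view is *consistent* if it refutes no clause, and every row $e\in Q$ agrees with every column $p\in Q$ at $(p,e)$.

If a truth assignment satisfies $\varphi$, then its encoding gives a consistent view of every $Q$.

**Elements:** Values of slices are represented by small sets, using the next lemma. Its proof is in the Appendix.

**Lemma 3.1** *In time $2^{O(\beta\ell)}$ one can construct a sequence of $2^\ell$ subsets, called words, of a ground set of size $2\beta\ell$. Each word has size $2\ell$, and every set of at most $\beta\ell$ elements contains at most $L$ words of the sequence.*

Give each slice its own copy of this ground set, and represent its values by different words of the sequence. Let $\Omega$ be the disjoint union of the copies, and let $\Omega_Q$ be the union of the copies of the slices in $Q$. Then
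$$B=|\Omega|=4\beta w\ell=64\beta\nu+O(1).$$

Given $W\subseteq\Omega$, a slice is *light* if $W$ contains at most $\beta\ell$ elements of its copy. The *list* of a light slice consists of the values whose words are contained in $W$. It has at most $L$ members.

**Constraints:** Consider every non-empty set $Q$ of at most $a$ slices, and every $W'\subseteq\Omega_Q$ for which all slices of $Q$ are light. If no consistent view of $Q$ can be chosen from the lists of $W'$, add the constraint $\Omega_Q\setminus W'$.

### 3.2 Analysis

The gap comes from the following lemma.

**Lemma 3.2** *Suppose that $\varphi$ is unsatisfiable, and that all but at most $w/8$ slices are given lists of at most $L$ values. Then there is a non-empty set $Q$ of at most $a$ slices, all having lists, such that no view of $Q$ chosen from the lists is consistent.*

**Proof:** For a set $A$ of rows, call a column *pinned* if it has a list and any two distinct members of this list differ at some $e\in A$.

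At least $7w/8$ rows have lists. Form $A$ by drawing $g$ of these rows independently and uniformly. Two distinct column values agree at fewer than $w/2$ elements of $\mathbb F$, so they agree on all of $A$ with probability at most $(4/7)^g$. A column that has a list therefore fails to be pinned with probability at most $L^2(4/7)^g\le1/8$. Counting also the columns without lists, we can fix $A$ so that at most $w/4$ columns are not pinned.

Let $p\in H^2$. The $h+1$ lines through $p$ partition the other points of $\mathbb K^2$. Hence one of these lines has fewer than $h/4$ unpinned points other than $p$. Fix a set $D(p)$ of $h/2$ pinned points on that line.

Let $\omega$ be any choice of list members for the rows in $A$. There are at most $L^g$ such choices. For each pinned column $p'$, at most one member of its list agrees with $\omega$ at all the positions $(p',e)$, $e\in A$. Denote this member by $v^\omega(p')$, and put $v^\omega(p')=0$ if there is none.

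Decode every $p\in H^2$ from $D(p)$ using the values $v^\omega$. The result is a truth assignment, which falsifies some clause $K_\omega$ of $\varphi$. Let $Q$ consist of $A$ and the sets $D(p)$, where $p$ ranges over the homes of the variables in all the clauses $K_\omega$. Then
$$|Q|\le g+3L^gh/2\le a.$$

Consider a view of $Q$ chosen from the lists, and let $\omega$ be its restriction to $A$. If its rows and columns agree, then every column $p'\in Q$ has the value $v^\omega(p')$. In that case the view refutes $K_\omega$. Hence the view is not consistent. ∎

**Lemma 3.3** *For every $\alpha\ge1$ and $\delta>0$, the constant $h$ can be chosen so that the following hold for all sufficiently large $\nu$.*

*(i) $\nu\le B\le2200\alpha\nu$. There are at most $2^{\delta\nu}$ constraints, and they are constructed in time $O(2^{\delta\nu})$.*

*(ii) If $\varphi$ is satisfiable, the optimum is at most $B/(32\alpha)$.*

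*(iii) If $\varphi$ is unsatisfiable, the optimum exceeds $B/32$.*

**Proof:** (i) The bounds on $B$ follow from $32\le\beta\le33\alpha$. There are at most $2^{2w}2^{2a\beta\ell}$ pairs $(Q,W')$. For each pair, the lists are found in time $2^\ell\nu^{O(1)}$. They give at most $L^a$ views, each of which is tested in polynomial time. Including Lemma 3.1, the total time is $2^{O(a\beta\ell)}\nu^{O(1)}$, with an absolute constant in the first exponent. Since $a\beta\ell=16\beta(a/w)\nu+O(1)$, a large enough $h$ gives the claim.

(ii) Let $W$ be the union of the words representing the encoding of a satisfying assignment. Then $|W|=2w\cdot2\ell=B/\beta\le B/(32\alpha)$. Suppose that $W$ misses a constraint $\Omega_Q\setminus W'$. Then $W\cap\Omega_Q\subseteq W'$, so the lists of $W'$ contain the view of $Q$ given by the encoding. This view is consistent, contrary to the definition of the constraint.

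(iii) Suppose that $|W|\le B/32=(w/8)\beta\ell$. All but at most $w/8$ slices are light. Apply Lemma 3.2 to their lists, obtaining $Q$, and put $W'=W\cap\Omega_Q$. Then $\Omega_Q\setminus W'$ is a constraint, and $W$ misses it. ∎

Let $\varepsilon_0\le1$ be the constant of ETH, and put $c=\varepsilon_0/10^4$.

**Theorem 3.4** *Assume ETH. For all fixed $\alpha\ge1$ and $\delta>0$, unweighted set cover with $B$ sets has no $\alpha$-approximation with running time $2^{cB/\alpha}|I|^{O(1)}$, even if the universe has size at most $2^{\delta B}$.*

**Proof:** Run such an algorithm on the instance of Lemma 3.3. It returns a solution of size at most $B/32$ if and only if $\varphi$ is satisfiable. We have $2^{cB/\alpha}\le2^{0.22\varepsilon_0\nu}$. By decreasing $\delta$, we can bound both the construction time and the factor $|I|^{O(1)}$ by $O(2^{\varepsilon_0\nu/2})$. This contradicts ETH. ∎

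We now return to price tables.

**Theorem 3.5** *Assume ETH. For all fixed $\alpha\ge1$ and $m\ge\alpha/c$, DST with $m$ sellers and tables satisfying (P1) and (P2) has no $\alpha$-approximation with running time $O(|I|^{cm/\alpha})$. This holds even if every range is a single sale, all demands are 1, all amounts and prices are 0 or 1, and $R\le N^\eta$ for any fixed $0<\eta\le1$.*

**Proof:** Apply Lemma 3.3 with $\delta=\min(\varepsilon_0/2,\ \eta/(2m))$. Create one good for each constraint, and one further good, called a *tag*, for each element of $\Omega$. The demand for every good is 1.

Split $\Omega$ as evenly as possible into parts $\Omega_1,\dots,\Omega_{m-1}$. Seller $i<m$ has one range for each $W\subseteq\Omega_i$. The only sale in this range, $x(W)$, contains one unit of the tag of each element of $W$, and one unit of each constraint that $W$ meets. In all these ranges a tag costs 1 and every other good costs 0. Seller $m$ has a single range, which supplies one unit of every tag for free.

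Prices are constant within each table, so (P1) holds. Since $x(W)\vee x(W')=x(W\cup W')$, property (P2) holds as well.

We may assume that a deal includes the free sale of seller $m$. A deal with sales $x(W_1),\dots,x(W_{m-1})$ then costs $|\bigcup_iW_i|$, and it is feasible exactly when $\bigcup_iW_i$ meets every constraint. The optimum is thus preserved, and by Lemma 3.3 an $\alpha$-approximation decides whether $\varphi$ is satisfiable.

Here $N=2^{\lceil B/(m-1)\rceil}$, so $2^{\nu/m}\le N\le2^{2B/m+1}$. For large $\nu$ we get $R\le2^{\delta\nu}+B\le N^\eta$, and
$$|I|=O(NR)=O(N^2)=O(2^{8800\alpha\nu/m}).$$
As $\alpha/m\le c$, the tables are written in time $2^{0.88\varepsilon_0\nu}\nu^{O(1)}$. The assumed algorithm takes time $O(|I|^{cm/\alpha})=O(2^{0.88\varepsilon_0\nu})$. This contradicts ETH. ∎

**Corollary 3.6** *Consider DST with tables satisfying (P1) and (P2). For every fixed $\gamma>0$, the ratio $\max(1,\gamma m)$ is achievable in time $m^{O(m)}|I|^{O(1+1/\gamma)}$. Under ETH, no ratio $\alpha(m)=o(m)$ is achievable in time $f(m)|I|^{O(1)}$, for any function $f$.*

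**Proof:** The first claim is a case of Theorem 2.6. For the second, suppose that the running time is $f(m)|I|^k$ with $k\ge1$. Fix $m$ with $cm/\alpha(m)\ge k$ and apply Theorem 3.5. ∎

Finally, neither assumption of Theorem 2.6 can be removed. The Strong ETH states that for every $\varepsilon>0$ there is a $k$ for which $k$-SAT has no $O(2^{(1-\varepsilon)\nu})$-time algorithm. The proof of the next statement is in the Appendix.

**Proposition 3.7** *Assume the Strong ETH, and fix $m\ge2$ and $\varepsilon>0$. If the tables are required to satisfy only (P1), or only (P2), then no algorithm with a finite approximation ratio for DST with $m$ sellers runs in time $O(|I|^{m-\varepsilon})$.*

## A Deferred Proofs

**Proof of Lemma 3.1:** Divide the ground set into $2\ell$ groups of $\beta$ elements. Form $2^\ell$ independent random words, each containing one uniformly chosen element from every group. By the inequality of arithmetic and geometric means, a fixed set $W$ with $|W|\le\beta\ell$ contains a random word with probability at most $2^{-2\ell}$.

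Call a pair $(W,T)$ *bad* if $|W|\le\beta\ell$, $T$ is a set of $L+1=2\beta+1$ indices, and $W$ contains all words indexed by $T$. The expected number of bad pairs is at most
$$2^{2\beta\ell}\cdot2^{\ell(2\beta+1)}\cdot2^{-2\ell(2\beta+1)}=2^{-\ell}<1.$$
Fix the random choices one at a time, never increasing the conditional expectation of this number. Each conditional expectation is a sum of $2^{O(\beta\ell)}$ explicitly computable terms. When all choices are fixed, no bad pair remains. ∎

**Proof of Proposition 3.7:** We use the variable-splitting reduction of [PW-10]. Given a $k$-CNF formula on $\nu$ variables, split the variables evenly among the sellers. Create a good of demand 1 for each of the $R=\nu^{O(1)}$ clauses. For each assignment to its variables, a seller offers at price 0 the indicator vector of the clauses satisfied by that assignment. These tables satisfy (P1), and a feasible deal exists exactly when the formula is satisfiable.

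To obtain (P2) instead, let each seller also offer every other vector of $\{0,1\}^R$, with all unit prices equal to 1. The complement of $M\ge1$ points in the cube is a disjoint union of at most $MR$ boxes, one for each minimal bit string that is a prefix of none of the points. The sales now form the whole cube, so (P2) holds. The optimum is 0 exactly when the formula is satisfiable.

In both cases $|I|=2^{\nu/m}\nu^{O(1)}$, and an algorithm with a finite ratio decides satisfiability. Running time $O(|I|^{m-\varepsilon})$ would therefore solve $k$-SAT in time $2^{(1-\varepsilon/m)\nu}\nu^{O(1)}$ for every $k$, contradicting the Strong ETH. ∎
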